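\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Gauging Lines and Alternating Cycles in One Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauged mean-field (G-MF) and gauged belief propagation (G-BP) are variational lower bounds on the partition function of a Graphical Model (GM). Ahn, Chertkov and Shin, who introduced them, showed that both are exact on lines and on alternating cycles. We give a simpler proof of this theorem. A single $2\times2$ computation, valid for singular and invertible factors alike, makes the factors diagonal one after another. The line and the cycle differ only in how this sweep is started. The proof needs no eigenvalues, no inverses of factors and no reductions between the two graphs, and it gives the optimal gauges explicitly.
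\end{abstract}

\section{Introduction}

A Graphical Model (GM) describes a probability distribution as a product of local factors, normalized by the partition function $Z$. Since $Z$ is a sum of exponentially many terms, it is often estimated by variational methods \cite{WJ}. Among these, mean-field (MF) always gives a lower bound, which may be loose. Belief propagation (BP) is exact on trees, but may err in either direction once the graph has a cycle \cite{WTSJ}.

Gauge transformations (GT), due to Chertkov and Chernyak \cite{CCa,CCb}, change the factors while preserving $Z$. Ahn, Chertkov and Shin \cite{ACS} optimized over those GT which keep all factors non-negative, and obtained two lower bounds, G-MF and G-BP. Their main theorem says that both bounds are exact on lines and on alternating cycles. Later work combined GT with mini-bucket elimination \cite{ACSW} and with stable polynomials \cite{CCM}, but the only proof of the theorem known to us is the original one.

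That proof \cite[Appendix~B of the arXiv version]{ACS} has four parts. A line is turned into an alternating cycle by flipping a factor and merging the two ends, with a separate argument if all factors are singular. The product of the factors around the cycle is conjugated to a non-negative form, using the signs of its eigenvalues and two matrices of eigenvectors. The other gauges are found by inverting factors. Finally, a cycle with several singular factors is cut back into lines and treated recursively.

\medskip
\noindent{\bf Contribution.}
We replace these four parts by one step, repeated along the graph (Lemma~\ref{lem:step}). The original proof turns all factors but one into the identity matrix. A singular factor cannot be turned into the identity, and so it needs separate treatment. We turn a factor $F$ into $\diag(1,|\det F|)$, which is possible whatever its rank. The resulting proof, given in full in Appendix~\ref{app:main}, covers both G-MF and G-BP, allows any number of singular factors and zero entries, and relies on no outside result.

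Two ingredients come from earlier work. From \cite{ACS} we keep the goal of moving all the weight to the all-zero configuration, by means of one factor whose lower right entry vanishes. Our step is a matrix form of the fact that BP gauges leave no loose ends \cite{CCb}, and it is closest to the propagation rule for secondary messages of Watanabe and Fukumizu \cite[Lemma~1]{WF}. On a cycle, their messages start from an eigenvector of the transfer matrix $M$, which produces the BP estimate and a correction term \cite[Section~4.4]{WF}. Our observation is that one should start from any vector $v$ that is \emph{not} an eigenvector, using the basis $(Mv,v)$ familiar from companion matrices. The same step then produces $Z$ with no correction term.

\section{Preliminaries}

\subsection{Graphical model}

\noindent{\bf Forney-style model.}
A Forney-style GM \cite{Forney} on a graph $(\mathcal V,\mathcal E)$ has a variable in $\{0,1\}$ on each edge and a non-negative factor $f_a$ at each node $a$. The factor depends on the vector $x_a$ of variables adjacent to $a$, and
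\[
p(x)=\frac1Z\prod_{a\in\mathcal V}f_a(x_a),\qquad
Z=\sum_{x\in\{0,1\}^{\mathcal E}}\prod_{a\in\mathcal V}f_a(x_a)>0 .
\]

\noindent{\bf Lines and cycles.}
A line has nodes $0,\dots,n$ and edges $0,\dots,n-1$, where edge $i$ joins nodes $i$ and $i+1$. We write its factors as a row vector $F_0$, $2\times2$ matrices $F_1,\dots,F_{n-1}$ and a column vector $F_n$, so that $Z=F_0F_1\cdots F_n$. In a cycle, node $0$ is identified with node $n$. Its factors are $2\times2$ matrices $F_1,\dots,F_n$, and
\[
Z=\tr M,\qquad M:=F_1\cdots F_n .
\]
We call the cycle \emph{alternating} if $\det M=\prod_i\det F_i\le0$. This includes every cycle in which an odd number of factors have negative determinant.\footnote{Such factors are called `negative definite' in \cite{ACS}. The proof there uses the hypothesis only through $\prod_i\det F_i\le0$.}

\subsection{Gauge transformation}

A GT $\mathcal G$ assigns to each edge $\{a,b\}$ two real $2\times2$ matrices with $G_{ab}^\top G_{ba}=\mathbb I$, and replaces $f_a$ by
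\[
f_{a,\mathcal G}(x_a)=\sum_{x_a'}f_a(x_a')\prod_{b\in\partial a}G_{ab}(x_{ab},x_{ab}').
\]
On a line or a cycle, this amounts to choosing one invertible matrix $P_i$ for each edge $i$ and setting $G_{i,i+1}=P_i^\top$ and $G_{i+1,i}=P_i^{-1}$. The new factors are
\begin{equation}\label{eq:H}
H_i=P_{i-1}^{-1}F_iP_i .
\end{equation}
Here $P_n=P_0$ on a cycle, while the ends of a line become $H_0=F_0P_0$ and $H_n=P_{n-1}^{-1}F_n$. The product of the $H_i$ telescopes, so $Z$ is unchanged.

\subsection{Gauged mean-field and gauged belief propagation}

Call $\mathcal G$ \emph{feasible} if every $f_{a,\mathcal G}$ is non-negative. The G-MF optimization of \cite{ACS} ranges over feasible $\mathcal G$ and product distributions $q(x)=\prod_{\{a,b\}\in\mathcal E}q_{ab}(x_{ab})$:
\begin{equation}\label{eq:gmf}
\operatorname*{maximize}_{q,\,\mathcal G}\quad
\sum_{x:\,q(x)>0}q(x)\log\frac{\prod_{a}f_{a,\mathcal G}(x_a)}{q(x)} .
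\end{equation}
The G-BP optimization ranges over feasible $\mathcal G$ alone:
\begin{equation}\label{eq:gbp}
\operatorname*{maximize}_{\mathcal G}\quad\sum_a\log f_{a,\mathcal G}(0,\dots,0).
\end{equation}
Fixing $q$ in \eqref{eq:gmf} to be the point mass at $(0,\dots,0)$ gives \eqref{eq:gbp}. By Jensen's inequality and the invariance of $Z$, the objective of \eqref{eq:gmf} is at most $\log Z$. The optimal values therefore satisfy
\begin{equation}\label{eq:order}
\text{G-BP}\ \le\ \text{G-MF}\ \le\ \log Z .
\end{equation}

\section{Optimal gauges for lines and cycles}

\subsection{Lines and alternating cycles}

In view of \eqref{eq:order}, exactness follows once a feasible GT gives weight $Z$ to the all-zero configuration. We construct a GT for which
\begin{equation}\label{eq:middle}
H_i=\begin{bmatrix}1&0\\0&|\det F_i|\end{bmatrix}\qquad(1\le i\le n-1),
\end{equation}
and for which the remaining factors are
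\begin{equation}\label{eq:ends}
H_0=\begin{bmatrix}Z&0\end{bmatrix},\quad
H_n=\begin{bmatrix}1\\0\end{bmatrix}\quad\text{(line)},
\qquad
H_n=\begin{bmatrix}Z&1\\|\det F_n|&0\end{bmatrix}\quad\text{(alternating cycle)}.
\end{equation}
This yields Theorem~1 of \cite{ACS} together with its G-BP version. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Every GM on a line or an alternating cycle has a GT with the factors \eqref{eq:middle} and \eqref{eq:ends}. Consequently, both \eqref{eq:gmf} and \eqref{eq:gbp} have optimal value $\log Z$, and both optima are attained.
\end{theorem}

The construction takes $O(n)$ arithmetic operations and extracts no roots. In particular, rational factors have rational optimal gauges.

\subsection{Other cycles}

For G-BP, the hypothesis on the cycle cannot be weakened. The following complement, proved in Appendix~\ref{app:other}, is not needed for Theorem~\ref{thm:main}.

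\begin{theorem}\label{thm:other}
On a cycle with $\det M>0$, the optimal value of \eqref{eq:gbp} is $\log\lambda<\log Z$, where $\lambda$ is the larger eigenvalue of $M$.
\end{theorem}

\section{Examples}

We illustrate the construction on two triangles built from
$A=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ and
$J=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, starting from $v=(0,1)^\top$. Each can be checked by hand in the form $F_iP_i=P_{i-1}H_i$.

The triangle $(A,A,A)$ has $Z=26$. The gauges and the new factors are
\[
P_0=\begin{bmatrix}14&0\\13&1\end{bmatrix},\
P_1=\begin{bmatrix}4&2\\5&-1\end{bmatrix},\
P_2=\begin{bmatrix}2&-4\\1&5\end{bmatrix},\quad
H_1=H_2=\begin{bmatrix}1&0\\0&3\end{bmatrix},\
H_3=\begin{bmatrix}26&1\\3&0\end{bmatrix}.
\]
The triangle $(J,J,A)$ has $Z=12$ and two singular factors. The same formulas give
\[
P_0=\begin{bmatrix}6&0\\6&1\end{bmatrix},\
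P_1=\begin{bmatrix}3&-1\\3&1\end{bmatrix},\
P_2=\begin{bmatrix}2&-2\\1&2\end{bmatrix},\quad
H_1=H_2=\begin{bmatrix}1&0\\0&0\end{bmatrix},\
H_3=\begin{bmatrix}12&1\\3&0\end{bmatrix}.
\]

\section{Conclusion and future research}

The exactness of G-MF and G-BP on lines and alternating cycles follows from one sweep of $2\times2$ changes of basis. The sweep succeeds because each diagonalized factor has only one sign left to control. Larger alphabets and nodes of higher degree carry more signs, and it would be interesting to know for which such models G-BP remains exact.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $[r,w]$ for the matrix with columns $r$ and $w$, and let $e=(1,0)^\top$. For a row $\ell=(a,b)$ put $\ell^\perp=(-b,a)^\top$, so that $\ell\ell^\perp=0$ and $\det[r,\ell^\perp]=\ell r$.

\begin{lemma}\label{lem:step}
Let $F$ be any $2\times2$ matrix, $r$ a column, $P$ an invertible matrix with first column $Fr$, and $s=\pm1$. Then there is a matrix $Q$ with first column $r$ such that
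\[
\det Q=s\det P,\qquad P^{-1}FQ=\diag(1,\,s\det F).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the first row of $P^{-1}F$ and take $Q=[\,r,\ s\det(P)\,\ell^\perp\,]$. From $P^{-1}Fr=e$ we get $\ell r=1$, so $\det Q=s\det P$. The matrix $P^{-1}FQ$ has first column $e$, upper right entry $s\det(P)\,\ell\ell^\perp=0$, and determinant $s\det F$.
\end{proof}

\noindent{\bf The sweep.}
For each $2\times2$ factor choose a sign $s_i=\pm1$ with $s_i\det F_i=|\det F_i|$. Suppose we have a column $r$ and an invertible $P_0$ with first column $F_1\cdots F_{n-1}r$. Apply Lemma~\ref{lem:step} to $F_1,\dots,F_{n-1}$ in turn, with these signs. This gives invertible matrices $P_i$, with first columns $F_{i+1}\cdots F_{n-1}r$, for which \eqref{eq:middle} holds and
\begin{equation}\label{eq:last}
P_{n-1}^{-1}r=e,\qquad \det P_{n-1}=s_1\cdots s_{n-1}\det P_0 .
\end{equation}
It remains to choose $r$ and $P_0$.

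\medskip
\noindent{\bf Line.}
Take $r=F_n$ and $P_0=[\,F_1\cdots F_n,\ F_0^\perp\,]$, whose determinant is $Z\ne0$. Then $H_0=F_0P_0=(Z,0)$ and $H_n=P_{n-1}^{-1}r=e$.

\medskip
\noindent{\bf Alternating cycle.}
Since $\prod_i\det F_i\le0$ and a zero determinant admits either sign, we may choose the signs so that $s_1\cdots s_n=-1$. Since $\det M\le0<\tr M$, the matrix $M$ is not a multiple of the identity, so $P_0=[Mv,v]$ is invertible for some $v$. Take $r=F_nv$. By \eqref{eq:last}, the factor $H_n=P_{n-1}^{-1}F_nP_0$ has second column $P_{n-1}^{-1}r=e$ and determinant $s_1\cdots s_{n-1}\det F_n=-|\det F_n|$. Hence, for some $z$,
\[
H_n=\begin{bmatrix}z&1\\|\det F_n|&0\end{bmatrix},
\]
and \eqref{eq:middle} gives $z=\tr(H_1\cdots H_n)=Z$.

\medskip
This proves \eqref{eq:middle} and \eqref{eq:ends}. These factors are non-negative and their upper left entries multiply to $Z$. Thus \eqref{eq:gbp} attains $\log Z$, and \eqref{eq:order} completes the proof. \qed

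\section{Proof of Theorem \ref{thm:other}}\label{app:other}

The characteristic polynomial of a non-negative matrix $\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ takes the value $-bc\le0$ at $a$. So its eigenvalues are real, and the larger one is at least $a$. The eigenvalues of $M$ have positive product and sum $Z>0$, hence $0<\lambda<Z$. For any feasible GT, the matrix $N=H_1\cdots H_n=P_0^{-1}MP_0$ is non-negative, and therefore
\[
\prod_iH_i(0,0)\le N(0,0)\le\lambda .
\]

To attain this bound, let $Mv=\lambda v$ with $v\ne0$. Run the sweep with $r=F_nv$ and any invertible $P_0$ whose first column is $\lambda v$. Now $s_1\cdots s_n=1$, so by \eqref{eq:last} the factor $H_n$ has first column $\lambda e$ and determinant $|\det F_n|$. Only its upper right entry can be negative. If it is, negate the second column of every $P_i$, which changes the signs of the off-diagonal entries of the $H_i$ and nothing else. The resulting GT is feasible and has $\prod_iH_i(0,0)=\lambda$. \qed

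\end{document}
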